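\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\overline G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
THE LARGEST LIFETIME OF A SYSTEM WITH $N$ SWITCHABLE ELEMENTS
AND ONE REPAIRING DEVICE UNDER FAST REPAIR
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} A cold standby system has $n$ identical elements and one device with exponential repairs of rate $\mu$. We ask how far its lifetime can be increased if the working element may be changed at any moment, at no cost and without knowledge of the future. For new-better-than-used working times there is no asymptotic gain as $\mu\to\infty$. For hazard rates that are smallest at large ages and satisfy a von Mises condition, we find the exact asymptotics of the largest mean lifetime, and show that it is attained by always using the youngest element. For the working time tail $(1+t)^{-2}$ the answer is $(\mu^2/6)^{2^{n-1}-1}$, against $O(\mu^{n-1})$ without switching.

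\section{Introduction}

Cold standby with repair is a basic model of reliability theory [1]. Golovastova [2] studied it for $n$ elements, one repairing device, exponential repairs and a general working time with mean $b$. Let $\varepsilon$ be the probability that a repair outlasts a working period. She showed that under fast repair the system lifetime, multiplied by $\varepsilon^{n-1}$, is asymptotically exponential with mean $b$. So every spare element gives the same factor $1/\varepsilon$.

In [2] an element works until it fails, so all spares are new. For a non-exponential working time this is a real restriction. An element that has survived for a long time could be put back in reserve, where it does not age, and kept for an emergency. We ask how far the scale $\varepsilon^{-(n-1)}$ can be improved in this way.

Selecting elements by their survival is the idea of burn-in [3]. Switching between components with increasing hazard rates is studied in [4]. The closest results come from scheduling: our lifetime is the busy period of an overloaded $M/G/1/n$ queue, whose arrivals are the repairs, and our youngest-first rule is the foreground-background discipline. With unlimited waiting room and a decreasing hazard rate, this discipline stochastically minimizes the queue length [5]. Its maximal queue length in a stable queue is bounded in [6]. The survey [7] describes these results and the classical truncation of service times, which we also use. With unlimited room, however, the busy period does not depend on the discipline. We know of no earlier asymptotics for its largest mean when the room is finite.

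For hazard rates that are smallest at large ages and satisfy a von Mises condition, we prove a bound valid for all switching rules. We show that the youngest-first rule attains it under fast repair, constant included. For the power tails in this class, the exponential limit of [2] fails under that rule. For the same tails and any fixed repair rate above $1/b$, the mean lifetime is doubly exponential in $n$. In contrast, for new-better-than-used working times the scale of [2] cannot be improved.

\section{Model description}

There are $n\ge2$ elements. At time $0$, $j$ of them are broken, $0\le j<n$, and the others are new. Broken elements are repaired one at a time, at rate $\mu$, and become new. The history of an element from being new until its failure is called a \emph{life}. We number the lives in the order in which they begin. Life $i$ ends when its \emph{age} $a_i$, the time it has worked, reaches $\eta_i$. The $\eta_i$ and the repair times are independent. Each $\eta_i$ has a continuous distribution function $G$, with $G(0)=0$ and mean $b<\infty$. Put
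$$
\G=1-G,\qquad I(a)=\int_a^\infty \G(t)\,dt,\qquad \varepsilon=\int_0^\infty e^{-\mu t}\,dG(t).
$$

A \emph{rule} gives the operable elements working rates $r_i(t)\ge0$ with $\sum r_i(t)=1$. The rates are predictable with respect to the observed history, which does not reveal $\eta_i$ before life $i$ ends. The system crashes at the first time $\tau_j$ when all elements are broken. Let $T_n(\mu)$ be the supremum of $E\tau_j$ over all rules. Under the \emph{youngest-first rule} the operable elements of least age share the work equally. Sharing is only a convenience: by the remark in Section 3, the results also hold if just one element may work at a time.

Recall that $G$ is new better than used (NBU) if $\G(a+t)\le\G(a)\G(t)$ for all $a,t\ge0$.

\begin{proposition}
Suppose that $G$ is NBU and the rule is arbitrary, or that $G$ is arbitrary and every element works until it fails. Then $E\tau_j\le b\,\varepsilon^{-(n-1)}/(1-\varepsilon)$.
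\end{proposition}

Together with [2] and Fatou's lemma, this gives $T_n(\mu)\sim b\,\varepsilon^{-(n-1)}$ as $\mu\to\infty$ for NBU laws. Our main results concern the opposite situation.

\medskip
\textbf{Condition (H).} $\G(a)=\exp(-\int_0^a h)>0$, where $h$ is continuous on $(0,\infty)$. There is $a_*>0$ such that $h(t)\ge h(a)$ whenever $a\ge a_*$ and $0<t\le a$. Finally,
$$
h(a)I(a)/\G(a)\to\gamma\in[1,\infty)\quad\text{as } a\to\infty .
$$

The second requirement holds for every non-increasing hazard rate. It excludes laws with $h(0+)=0$, such as the lognormal. Since $(I/\G)'\to\gamma-1$, the case $\gamma>1$ means a power tail, $ah(a)\to\gamma/(\gamma-1)$. If all moments are finite, as in [2], then $\gamma=1$.

Define $H$ by $H(\G(a))=I(a)$ for $a\ge a_*$, and $H(p)=b$ for $p>\G(a_*)$. For large $\mu$ define $N_1=p_1=1$ and, for $m\ge2$,
\begin{equation}\label{scales}
\mu N_{m-1}H(p_m)=1,\qquad N_m=\frac{c_\gamma}{p_m},\qquad\text{where } c_\gamma=\frac{\Gamma(\gamma)}{\Gamma(2\gamma)} .
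\end{equation}

\begin{theorem}
Assume (H), fix $n$ and $j$, and let $\mu\to\infty$.

(a) Under the youngest-first rule, $E\tau_j\sim bN_n$.

(b) Under this rule, $P(\tau_j/N_n>t)\to e^{-t/b}$ for all $t>0$ if and only if $\gamma=1$.

(c) No rule is asymptotically better: $T_n(\mu)\sim bN_n$.
\end{theorem}

\begin{theorem}
Assume (H) with $\gamma>1$, and fix $\mu>1/b$. Then, uniformly in $j$,
$$
n^{-1}\log\log T_n(\mu)\to\log\gamma\quad\text{as } n\to\infty .
$$
The same holds for $E\tau_j$ under the youngest-first rule.
\end{theorem}

For the Weibull law $\G(t)=\exp(-t^\kappa)$, $0<\kappa\le1$, the scale of [2] has order $\mu^{\kappa(n-1)}$. Here $H(p)\sim\kappa^{-1}p(\log(1/p))^{1/\kappa-1}$, so
$$
T_n(\mu)\sim b\,(\mu/\kappa)^{n-1}\bigl[(n-1)!\,(\log\mu)^{n-1}\bigr]^{1/\kappa-1}.
$$
For $\G(t)=(1+t)^{-\alpha}$, $\alpha>1$, we have $\varepsilon\sim\alpha/\mu$, $\gamma=\alpha/(\alpha-1)$ and $H(p)=bp^{1/\gamma}$ near zero, so
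$$
T_n(\mu)\sim b\,\bigl[c_\gamma(b\mu)^\gamma\bigr]^{1+\gamma+\dots+\gamma^{n-2}} .
$$

\section{Relations for the system operating time}

Let $L$ be the number of lives begun before the crash, and $K=EL$. The event $\{L\ge i\}$ is independent of $\eta_i$. This gives Wald's identity
\begin{equation}\label{wald}
E\sum_{i\le L}f(\eta_i)=K\,Ef(\eta_1),\qquad f\ge0 .
\end{equation}
Since $\tau_j=\sum_{i\le L}\eta_i$, we get $E\tau_j=bK$. Also, on average $K\G(a)$ lives reach age $a$, and the mean time worked at ages above $a$ is $KI(a)$.

\begin{proof}[Proof of Proposition 1]
Consider a failure that leaves exactly $k$ elements broken. Given the history, the residual working times of the others are independent and stochastically at most $\eta_1$. So with probability at least $\varepsilon^{n-k}$ the crash comes before another repair ends. For each $k$ this can happen after at most one such failure. Hence the mean number of these failures is at most $\varepsilon^{-(n-k)}$. Now sum over $k$.
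\end{proof}

From now on we assume (H), and $C$ denotes constants that may change from line to line. For small $p=\G(a)$ we have $H'(p)=1/h(a)$, and $pH'(p)/H(p)\to1/\gamma$. Thus $H$ and $H'$ are regularly varying at zero, with indices $1/\gamma$ and $1/\gamma-1$. Also $H(p)\ge p/h(a_*)$ near zero. By \eqref{scales}, $N_m/N_{m-1}\to\infty$ and $\log N_m=O(\log\mu)$.

\medskip
\textbf{An arbitrary rule.} Let $X(t)$ be the number of broken elements. Up to time $\min(t,\tau_j)$, let $R(t)$ count the completed repairs, let $D_k(t)$ count the failures after which $X\ge k$, and let $S_k(t)$ be the time spent with $X\ge k$. Without an argument, $D_k$ and $S_k$ inside an expectation denote the final values. For a predictable weight $\theta$ write
$$
\ip\theta V=E\int_{(0,\tau_j]}\theta\,dV .
$$
Life $i$ ends with intensity $r_ih(a_i)$. By counting level crossings,
\begin{equation}\label{cross}
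|D_k(t)-R_k(t)|\le n,
\end{equation}
where $R_k$ counts the repairs completed from states $X\ge k$. The compensator of $R_k$ is $\mu S_k$, and $R_1=R$.

\begin{lemma}
For every rule $K<\infty$, and the following hold.

(a) If $0\le\theta\le1$ and $\ip\theta{D_1}\le Kp$, then $E\int_0^{\tau_j}\theta\,dt\le KH(p)$.

(b) Put $x_n=1/K$ and $x_k=\mu H(x_{k+1})+n/K$ for $k<n$. Then $ED_k\le Kx_k$ and $x_1\ge1$.
\end{lemma}

\begin{proof}
Suppose first that $K<\infty$. Part (a) is trivial for $p>\G(a_*)$. For $p=\G(a)$, $a\ge a_*$, we have by \eqref{wald}
$$
E\int_0^{\tau_j}\theta\,dt-\frac{\ip\theta{D_1}}{h(a)}
\le E\sum_{i\le L}\int_0^{\eta_i}\Bigl(1-\frac{h(t)}{h(a)}\Bigr)^+dt
=K\Bigl(H(p)-\frac p{h(a)}\Bigr),
$$
which proves (a). Next, $ED_n\le1$. If $ED_{k+1}\le Kx_{k+1}$, then (a) with $\theta=\one\{X(t-)\ge k\}$ gives $ES_k\le KH(x_{k+1})$. So $ED_k\le Kx_k$ by \eqref{cross}. Finally $K\le n+\mu ES_1\le Kx_1$.

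The same proof applies to the process stopped at a fixed time, for which the mean number of lives is finite. As $H(0+)=0$, the inequality $x_1\ge1$ bounds this mean independently of the chosen time. Hence $K<\infty$.
\end{proof}

\textbf{Remark.} Let one youngest element work alone, and repeat the choice after time $\delta$ and at each failure or repair. Build this rule and the youngest-first rule from the same $\eta_i$ and the same Poisson stream of potential repair completions. Under the youngest-first rule there are almost surely finitely many failures and repairs, no two of them simultaneous. By induction over these events, the ages and event times under the two rules differ by $O(\delta)$. So $L$, and hence $\tau_j$, coincide for all small $\delta$. By Fatou's lemma, both theorems remain true for one working element at a time, with a small enough $\delta=\delta(n,\mu)$.

\medskip
\textbf{The youngest-first rule.} Let $\sigma(a)$ be the first time when no operable element is younger than $a$. At that time all operable elements have age exactly $a$. Let $Z_n(a)$ be their number, which is $0$ if the system has crashed, and let $L_n(a)$ be the number of lives begun so far. Put $L_n=L_n(\infty)$ and
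$$
P_z(a)=P(Z_n(a)=z),\quad s_n(a)=P(Z_n(a)\ge1),\quad k_n(a)=EL_n(a),\quad K_n=EL_n .
$$
Quantities with a subscript smaller than $n$ refer to a smaller system, started with one operable element.

The pair $(Z_n,L_n)$ is a Markov jump process in the variable $a$. In state $z$, a failure occurs at rate $zh(a)$. If $z<n$, a repair ends at rate $z\mu$. The $z$ elements then rest, while the other $n-z$ act as a separate system until its own time $\sigma(a)$. So the pair receives an independent increment distributed as $(Z_{n-z}(a),L_{n-z}(a))$. Using also Wald's identity, we obtain
\begin{gather}
EZ_n(a)=\G(a)k_n(a),\qquad k_n'=\mu\sum_{z=1}^{n-1}zP_zk_{n-z},\label{mean}\\
s_n'=-hP_1,\qquad P_1'=2hP_2-(h+\mu s_{n-1})P_1 .\label{surv}
\end{gather}
In particular, $s_n$ is non-increasing and $s_n/\G$ is non-decreasing. Define $t_l$ by $\G(t_l)=e^{-l}$. The integral of $h$ over $[t_l,t_{l+1}]$ is $1$, so the last equation gives
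\begin{equation}\label{block}
\int_{t_l}^{t_{l+1}}P_1(a)\,da\le\frac3{\mu s_{n-1}(t_{l+1})} .
\end{equation}

\textbf{An auxiliary function.} Let $y(w)=M(-\gamma,\gamma,-w)$, where $M$ is Kummer's function. The standard formulas [8, \S\S13.2, 13.3, 13.7] give
\begin{gather}
wy''+(\gamma+w)y'=\gamma y,\qquad y(0)=y'(0)=1,\label{ode}\\
y(w)\sim c_\gamma w^\gamma,\qquad y'(w)\sim\gamma c_\gamma w^{\gamma-1}\qquad(w\to\infty),\label{asy}\\
(w^{1-\gamma}y')'=(1-\gamma)w^{-\gamma}e^{-w}M(2\gamma-1,\gamma+1,w)\le0 .\label{conc}
\end{gather}

\section{Asymptotic analysis of the youngest-first rule under fast repair}

\begin{proof}[Proof of Theorem 1(a)]
We prove by induction on $n$ that $K_n\sim N_n$, and that for every choice of $a=a(\mu)$ with $N_n\G(a)\to0$,
\begin{equation}\label{ind}
k_n(a)\sim N_n,\qquad P(Z_n(a)=1)\sim s_n(a)\sim N_n\G(a).
\end{equation}
This is clear for $n=1$. Let $n\ge2$, put $\lambda=\mu N_{n-1}$, and use the decreasing variable $w=\lambda I(a)$. By \eqref{scales}, $\G(a)\sim p_nw^\gamma$ locally uniformly in $w\in(0,\infty)$.

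\emph{Step 1: an early crash is unlikely.} By \eqref{block} and $s_{n-1}\ge\G$, the integral of $P_1$ over any fixed interval $[0,t_{l_0}]$ tends to zero. So does the integral of $hP_1$, since $h$ is integrable there and $P_1\le1$. Take $t_{l_0}\ge a_*$. The induction hypothesis and monotonicity give $s_{n-1}\ge C^{-1}\min(1,N_{n-1}\G)$ for large $\mu$. Therefore, for $l\ge l_0$,
$$
s_n(t_l)-s_n(t_{l+1})\le Ch(t_l)\Bigl(\frac1\mu+\frac{e^l}\lambda\Bigr)\le\frac C\mu+\frac C{\lambda I(t_l)} .
$$
Only $O(\log\mu)$ of these intervals begin before the point $w=W$, and $I(t_{l+1})/I(t_l)\to e^{-1/\gamma}$. Summing, we get
\begin{equation}\label{early}
1-s_n\le C/W+o(1)\quad\text{at } w=W .
\end{equation}

\emph{Step 2: the jump rates.} We have $|dw|=\lambda\G(a)\,da$. Consider a compact interval of positive $w$; there $N_{n-1}\G\to0$. Per unit of $|dw|$, each element fails at rate $(\gamma+o(1))/w$. By \eqref{ind} for $n-1$, the jump $1\to2$ has rate $1+o(1)$, and larger jumps from $1$ have rate $o(1)$. Upward jumps from $2\le z<n$ have rate at most $zK_{n-z}/N_{n-1}=o(1)$, by \eqref{mean}.

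Suppose that the only upward jumps between $W$ and $w<W$ are $1\to2$. Then $Z_n\ge3$ at $w$ requires an element present at $W$ to survive. This has probability at most $n(w/W)^\gamma+o(1)$. Since $W$ is arbitrary, $P(Z_n\ge3)\to0$ for each fixed $w$.

\emph{Step 3: the constant.} Put $f_1=w^{-\gamma}y$ and $f_2=w^{-\gamma}(y+y')$. By \eqref{ode},
$$
f_1'=f_2-f_1-\gamma f_1/w,\qquad f_2'=2\gamma(f_1-f_2)/w .
$$
By Step 2, up to terms whose integrals over compact intervals tend to zero,
$$
-\frac{dP_1}{dw}=\frac{2\gamma}wP_2-\Bigl(1+\frac\gamma w\Bigr)P_1,\qquad
-\frac{dP_2}{dw}=P_1-\frac{2\gamma}wP_2 .
$$
So $P_1f_1+P_2f_2$ changes by $o(1)$ between $W$ and $w$. Let $W\to\infty$ and use \eqref{asy} and \eqref{early}. We find $P_1f_1+P_2f_2\to c_\gamma$ for each fixed $w$. For small $w$ we have $f_z=zw^{-\gamma}(1+O(w))$, and so \eqref{mean} gives
$$
p_nk_n=w^{-\gamma}(P_1+2P_2)+o(1)=c_\gamma+O(w)+o(1).
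$$
Also by \eqref{mean}, $k_n'\le2\lambda\G k_n$ for large $\mu$, whence
\begin{equation}\label{late}
k_n(a)\le K_n\le e^{2w}k_n(a).
\end{equation}
Thus $K_n\sim N_n$. The first part of \eqref{ind} follows too, because $N_n\G(a)\to0$ means $w\to0$.

\emph{Step 4: very old elements are alone.} Let $N_n\G(a)\to0$, and choose $a'<a$ with $N_n\G(a')=(N_n\G(a))^{1/2}$. If $Z_n(a)\ge2$, then either two elements present at $\sigma(a')$ reach age $a$, or a later life does. Hence
$$
P(Z_n(a)\ge2)\le nK_n\G(a')\Bigl(\frac{\G(a)}{\G(a')}\Bigr)^2+\G(a)\bigl(K_n-k_n(a')\bigr)=o(N_n\G(a)).
$$
With \eqref{mean} this completes the proof of \eqref{ind}.
\end{proof}

\begin{proof}[Proof of Theorem 1(b)]
By the strong law of large numbers and part (a), $(\tau_j-bL_n)/N_n\to0$ in probability. So we must decide whether $L_n/N_n$ tends to the standard exponential law.

Let $\gamma=1$, so that $N_n=1/p_n$, and use induction on $n$. The variables $L_{n-1}/N_{n-1}$ are uniformly integrable: they equal $1$ if $n=2$, and otherwise they converge in law together with their means. The variable
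$$
\Lambda=\int_0^\infty h(a)\one\{Z_n(a)=1\}\,da
$$
is the final value of the continuous compensator of the crash, so it is standard exponential. By \eqref{mean}, \eqref{early} and \eqref{late}, the range $w\notin[\delta,W]$ contributes at most $C(\delta+1/W)+o(1)$ to each of $E\Lambda$ and $p_nEL_n$.

The range $w\in[\delta,W]$ has length $O(1/(\lambda p_n))$ in the variable $a$, and on it $h\sim\lambda p_n$. There the increments of $L_n$ from states $z\ge2$ have total mean $o(N_n)$. In state $1$ they arrive at rate $\mu$, have mean $\sim N_{n-1}$, and are stochastically at most $L_{n-1}$. Truncate them at $AN_{n-1}$. By uniform integrability, this changes $p_nL_n$ by a small amount in mean when $A$ is large. The compensated sum of the truncated increments, multiplied by $p_n$, has variance $O(AN_{n-1}/N_n)\to0$. So the contribution of this range to $p_nL_n$ is $\lambda p_n\int\one\{Z_n=1\}\,da$, up to a term that tends to zero in probability. Hence $p_nL_n-\Lambda\to0$ in probability.

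Let $\gamma>1$ and fix a small $w$. By \eqref{mean} and \eqref{ind}, for large $\mu$ we have $k_n'\ge\lambda N_n\G/2$ beyond the corresponding age $a$. So $E(L_n-L_n(a))\ge wN_n/2$. The difference $L_n-L_n(a)$ vanishes outside the event $\{Z_n(a)\ge1\}$, whose probability is at most $Cw^\gamma$. A standard exponential limit would give $E(L_n/N_n-t)^+\to e^{-t}$, since the means converge. Then $w/2\le Ctw^\gamma+e^{-t}$ for all $t>0$. This is false for $t=2\log(1/w)$ and small $w$.
\end{proof}

\section{Asymptotic bound for an arbitrary rule under fast repair}

Here we prove Theorem 1(c). Take any sequence $\mu\to\infty$ and any rules with $K\ge N_n$. We must show that $K\le(1+o(1))N_n$.

In Lemma 1(b), if $k<n$ and $N_{k+1}x_{k+1}\le x+o(1)$, then \eqref{scales} and regular variation give
$$
N_kx_k\le(x/c_\gamma)^{1/\gamma}+o(1).
$$
But $N_nx_n=N_n/K$ and $N_1x_1\ge1$. For $\gamma=1$ we have $c_\gamma=1$, and the proof is finished. For $\gamma>1$, which we now assume, we obtain
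\begin{equation}\label{crude}
K=O(N_n),\qquad ED_k=O(Kp_k).
\end{equation}
To get the constant, we first show that the rule keeps one spare on each age scale. Then we treat the scales one at a time.

Call a weight $\theta$ \emph{$k$-slow} if it is non-negative, adapted, left-continuous and bounded uniformly in $\mu$, and its total variation on $(0,\tau_j]$ has mean $o(K/N_k)$. Functions of the state are taken at $t-$ when used as weights. A $k$-slow weight is also $(k-1)$-slow. For $k<n$ and $k$-slow $\theta$, integration by parts and \eqref{cross} give
\begin{equation}\label{bal}
\ip\theta{D_k}=\mu\ip\theta{S_k}+o(K/N_k).
\end{equation}
Put $\pi_m=(p_mp_{m+1})^{1/2}$. For $2\le m\le n$, \emph{window $m$} is the set of ages $a$ with $\pi_m<\G(a)\le\pi_{m-1}$.

\begin{lemma}
(a) The mean time worked at ages outside window $m$ while $X\ge m-1$ is $o(K/(\mu N_{m-1}))$.

(b) With $o(K)$ exceptions on average, just before a repair ends each window contains exactly one operable element.
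\end{lemma}

\begin{proof}
(a) Ages above the window contribute at most $KH(\pi_m)=o(KH(p_m))$. Below the window the hazard rate is at least $1/H'(\pi_{m-1})$, and every failure with $X\ge m-1$ is counted by $D_m$. So these ages contribute at most $H'(\pi_{m-1})ED_m$. Since $H'$ has a negative index, this is $o(H'(p_m)Kp_m)=o(KH(p_m))$. Now use \eqref{scales}.

(b) Let $\theta$ be the indicator that window $m$ is empty. Its mean variation is at most $2K\pi_{m-1}$, so it is $(m-1)$-slow. By (a), the relation
$$
\mu\ip\theta{S_k}=o(K/N_k)
$$
holds for $k=m-1$. If it holds for some $k\ge2$, then $\ip\theta{D_k}=o(Kp_k)$ by \eqref{bal}. Lemma 1(a), with the weight $\theta\one\{X\ge k-1\}$, then gives $\ip\theta{S_{k-1}}=o(KH(p_k))$. This is the relation for $k-1$. For $k=1$ it reads $\ip\theta R=o(K)$. Finally, there are $n-1$ disjoint windows, and at most $n-1$ elements are operable during a repair.
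\end{proof}

\begin{lemma}
For $1\le m\le n$ and every $m$-slow weight $\theta$,
$$
\ip\theta R\le N_m\ip\theta{D_m}+o(K).
$$
\end{lemma}

For $m=n$ and $\theta=1$ this gives $K\le n+N_n+o(K)$, which proves Theorem 1(c).

\begin{proof}
The case $m=1$ is \eqref{bal}. Let $m\ge2$, assume the lemma for $m-1$, and put $\lambda=\mu N_{m-1}$. We may suppose $\theta\le1$.

\emph{Step 1: a test function.} Let $v_0(u)=y(u^{1/\gamma})-1$. By \eqref{asy} and \eqref{conc}, $v_0'$ decreases from $\infty$ to $c_\gamma$. By \eqref{ode}, the derivative of $uy'(u^{1/\gamma})$ is $1+v_0-uv_0'$. Hence
$$
1+\frac1u\int_0^u\bigl(v_0(t)-tv_0'(t)\bigr)dt=y'(u^{1/\gamma})=\gamma u^{1-1/\gamma}v_0'(u).
$$
Fix $0<\delta<U_0$ and put $c=v_0'(U_0)$. Define $v$ by $v(0)=0$ and $v'=\min\{\max(v_0',c),v_0'(\delta)\}$, and put
$$
q(u)=v(u)-uv'(u)=\int_0^ut\,|dv'(t)|,\qquad \beta(u)=\frac1u\int_0^uq(t)\,dt .
$$
Both functions are non-decreasing and vanish on $(0,\delta]$. On $[U_0,\infty)$, $q$ equals a constant $Q$ and $v(u)=cu+Q$. Everywhere $\beta\le q\le Q$ and $q\le v_0-uv_0'$. So
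$$
1+\beta(u)\le\gamma u^{1-1/\gamma}v'(u)\quad\text{for }u\ge\delta .
$$
Associate with an age $a$ the number $u=\G(a)/p_m$. Then $h(a)\sim\gamma u^{1-1/\gamma}\lambda p_m$ locally uniformly in $u$. It follows that
\begin{equation}\label{haz}
\lambda p_m(1+\beta(u))\le(1+o(1))\,h(a)v'(u)\quad\text{uniformly in }u\ge\delta .
\end{equation}
For large $u$ we have used here the second requirement of (H), together with $\beta\le Q$ and $v'\ge c$.

\emph{Step 2: a potential.} List the operable elements with $\G(a_i)>\pi_m$ from the oldest to the youngest, so that $u_1\le u_2\le\dots$. Put
$$
\Psi=\frac{v(u_1)}{u_1}-c+\beta(u_1)\sum_{i\ge2}\frac1{u_i},
$$
and $\Psi=0$ for the empty list. This function is non-negative and bounded, and $\Psi\le nQ/u_1$ if $u_1\ge U_0$. It is $o(1)$ at time $0$ and vanishes at the crash. Since $Kp_m\ge c_\gamma$, integration by parts gives
\begin{equation}\label{zero}
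\ip\theta\Psi=o(Kp_m).
\end{equation}

We now compute the same quantity from the changes of $\Psi$. Let $\chi$ be the indicator that window $m$ contains exactly one element, which is then element $1$. Elements that leave the list by ageing contribute $O(K\pi_m)=o(Kp_m)$. A repair increases $\Psi$ by $p_m\beta(u_1)$, or by $p_mQ$ if the list is empty. By Lemma 2(b), repairs therefore contribute $p_m\ip{\theta\chi\beta(u_1)}R+o(Kp_m)$.

During work, $u_i'=-r_ih(a_i)u_i$, and element $i$ fails with intensity $r_ih(a_i)$. For $i\ge2$ the two effects on $\Psi$ cancel. Ties do not matter, since elements of equal age have equal rates at almost all times. Element $1$ produces the drift $r_1h(a_1)\Delta$, where
\begin{equation}\label{drift}
\Delta=c-v'(u_1)-q(u_1)\sum_{i\ge2}\frac1{u_i}+\Psi^-
\end{equation}
and $\Psi^-$ is the potential without element $1$. If the list has at least two members, this equals
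\begin{equation}\label{drift2}
\frac{v(u_2)-v(u_1)-v'(u_1)(u_2-u_1)}{u_2}+\bigl(\beta(u_2)-q(u_1)\bigr)\sum_{i\ge3}\frac1{u_i}.
\end{equation}
The first term is non-positive, because $v$ is concave.

\emph{Step 3: the drift.} We claim that
\begin{equation}\label{claim}
E\int\theta r_1h(a_1)\Delta\,dt\le-E\int\theta\chi r_1h(a_1)\bigl(v'(u_1)-c\bigr)dt+o(Kp_m).
\end{equation}
If $u_1\ge U_0$, then $\Delta\le0=c-v'(u_1)$. On the set $u_1<U_0$, the measure $r_1h(a_1)\,dt$ has mean total mass at most $KU_0p_m$, by \eqref{wald}. If $\chi=1$, then $\Psi^-\le nQp_m/\pi_{m-1}$, so $\Delta\le c-v'(u_1)+o(1)$. If $\chi=0$, then \eqref{drift} and \eqref{drift2} give $\Delta\le\min(\sup\Psi,\,nQ/u_3)$, with $u_3=\infty$ when there is no third member. So it suffices to show, for each fixed $U$, that the mean number of failures of element $1$ at times when $u_3\le U$ is $o(Kp_m)$.

Each such failure determines a different triple of lives, all with $\G(\eta_i)\le Up_m$. When the last of the three began, the other two were in the list. Given the history at that moment, elements reach the required age independently, with probabilities $\min(1,Up_m/\G(a_i))$. For the new life this probability is $Up_m$. At time $0$, and at every repair that is not exceptional in Lemma 2(b), one of the other two has $\G(a_i)>\pi_{m-1}$. The mean number of triples is therefore at most
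$$
n^2Up_m\bigl(KUp_m/\pi_{m-1}+o(K)\bigr)=o(Kp_m).
$$
This proves \eqref{claim}.

Since $v'\ge c$, we may restrict the integral on the right of \eqref{claim} to the times when $X\ge m-1$. Failures at these times are counted by $D_m$. So \eqref{zero} gives
\begin{equation}\label{J}
J:=\ip{\theta\chi r_1h(a_1)v'(u_1)}{S_{m-1}}\le c\ip\theta{D_m}+p_m\ip{\theta\chi\beta(u_1)}R+o(Kp_m).
\end{equation}
In particular, $J=O(Kp_m)$.

\emph{Step 4: the induction.} The weight $\tilde\theta=\theta\chi(1+\beta(u_1))$ is $(m-1)$-slow. Indeed, each life that enters window $m$ adds a bounded amount to the variation of $\chi(1+\beta(u_1))$, and on average there are $K\pi_{m-1}$ such lives. The induction hypothesis, \eqref{bal} and Lemma 2(a) give
$$
\ip{\tilde\theta}R\le\lambda\ip{\tilde\theta}{S_{m-1}}+o(K)=\lambda\ip{\tilde\theta r_1}{S_{m-1}}+o(K).
$$
The mean time worked with $u<\delta$ is $KH(\delta p_m)\sim\delta^{1/\gamma}K/\lambda$, and there $\beta=0$. For $u_1\ge\delta$ we use \eqref{haz}. Thus
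$$
\ip{\tilde\theta}R\le J/p_m+\delta^{1/\gamma}K+o(K).
$$
Insert \eqref{J}. The terms with $\beta$ cancel, and $\chi$ may be removed by Lemma 2(b). We get
$$
\ip\theta R\le(c/p_m)\ip\theta{D_m}+\delta^{1/\gamma}K+o(K).
$$
Finally let $\delta\to0$ and $U_0\to\infty$. Then $c\to c_\gamma$, and \eqref{crude} gives the lemma.
\end{proof}

\section{Asymptotic analysis for a large number of elements}

\begin{proof}[Proof of Theorem 2]
In this section constants do not depend on $n$ or $j$.

\emph{Upper bound.} Let $0<\rho<1/\gamma$. Then $\mu H(p)\le Cp^\rho$ for all $p>0$. Choose $C_1$ with $CC_1^\rho+1\le C_1$. If $K\ge n$, induction in Lemma 1(b) gives $x_{n-i}\le C_1(n/K)^{\rho^i}$. Since $x_1\ge1$, every rule satisfies
$$
\log K\le\log n+\rho^{-(n-1)}\log C_1 .
$$

\emph{Lower bound.} We use the youngest-first rule. Let $\xi_1,\xi_2,\dots$ be the repair times. Since $\mu b>1$, the event that $\xi_1+\dots+\xi_i<\eta_1+\dots+\eta_i$ for all $i$ has probability $s>0$. The repairing device is busy as long as fewer than $n$ lives have begun, so on this event $L_n\ge n$. If one of these lives is longer than $a$, then $Z_n(a)\ge1$. Hence
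\begin{equation}\label{start}
s_n(a)\ge s-G(a)^n .
\end{equation}

Let $1/\gamma<\rho<1$. By regular variation, $h(t_l)\le Ce^{-(1-\rho)l}$ when $t_l\ge a_*$. Suppose that $s_{n-1}(t_d)\ge s/2$. Then the monotonicity properties stated after \eqref{surv} give $s_{n-1}(t_l)\ge(s/2)\min(1,e^{d-l})$. By \eqref{surv}, \eqref{block} and \eqref{start}, for all $d'$ and all large $l_0$,
$$
s_n(t_{d'})\ge s-G(t_{l_0})^n-Ce^{-(1-\rho)l_0}-Ce^{\rho d'-d},
$$
where $C$ does not depend on $l_0$, $d$ or $d'$. Choose $l_0$, and then $n_0$, so that the first two subtracted terms sum to at most $s/4$ for $n\ge n_0$. For such $n$ and a suitable constant $C_2$,
$$
s_{n-1}(t_d)\ge s/2\quad\text{implies}\quad s_n(t_{d'})\ge s/2,\qquad d'=\lfloor(d-C_2)/\rho\rfloor .
$$
By \eqref{start} we can begin this recursion with $d$ as large as we wish, after increasing $n_0$. So $s_n(t_{d_n})\ge s/2$ for a sequence with $d_n\ge\rho^{-n}/C$. By \eqref{mean}, $K_n\ge(s/2)e^{d_n}$. It remains to let $\rho\to1/\gamma$ in both bounds.
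\end{proof}

\begin{center}
\textbf{Literature}
\end{center}

1. Gnedenko B.V., Belyaev Yu.K., Soloviev A.D. Mathematical Methods of Reliability Theory. Academic Press, New York, 1969.

2. Golovastova E.A. Reliability analysis of the system lifetime with $n$ working elements and repairing device under condition of the element's fast repair // 2021. arXiv:2101.07260.

3. Block H.W., Savits T.H. Burn-in // Statistical Science. 1997. Vol. 12. pp. 1--19.

4. Finkelstein M.S. On some optimal switching strategies // ORiON. Vol. 17, N 1/2. pp. 1--11.

5. Righter R., Shanthikumar J.G. Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures // Probability in the Engineering and Informational Sciences. 1989. Vol. 3. pp. 323--333.

6. Nuyens M. The maximum queue length for heavy tailed service times // 2003. arXiv:math/0308035.

7. Nuyens M. The Foreground-Background queue: a survey // 2004. arXiv:math/0412182.

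8. Olver F.W.J., Lozier D.W., Boisvert R.F., Clark C.W. (eds.) NIST Handbook of Mathematical Functions. Cambridge University Press, 2010.

\end{document}
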